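# Teaching Signs and Order to Perceptron-like Learning Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Perceptron-like rules can spend exponentially many corrections without finding the signs or the order of the weights of a Boolean threshold function. We ask whether a teacher who selects the training set can prevent this, and find that the two criteria separate. The signs can always be taught with $n+1$ examples and $O(n^3)$ corrections. The order cannot be taught in polynomial time, even if the rule starts from zero and the only interference is that it has seen some other correct examples first. For training sets that must work from every initial vector we determine the cost of approximating the order: ranking all inputs to within $d$ places takes $n^{\Theta(n/d)}$ corrections in the worst case. For $d=1$ this is the cost of exact identification, up to the constant in the exponent.

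## 1 Introduction

The weights of a trained Perceptron are often read as a description of its target. Their signs tell which inputs speak for the output and which against, and their order tells which inputs count for more. Small integers suffice to express this information, even when the target itself needs exponentially large weights.

Nevertheless, [Schmitt, 1996] showed that Perceptron-like rules achieve neither sign identification nor order identification in polynomial time. Both proofs use a sequence of examples that stalls the rule while some weight is left untouched. This leaves undecided whether the fault lies with the rule or with the examples. We therefore ask: *can a teacher who knows the target choose examples from which the Perceptron quickly learns the signs, or the order?* For exact identification and for Schmitt's PAC criterion no teacher can help, since there every acceptable hypothesis may need large weights. For signs and order there is no such obstacle.

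The signs can be taught. Every non-degenerate threshold function has $n+1$ examples that force all its signs and can be separated with weights $\pm1$.

The order cannot. We construct a target of exponential weight complexity with the following property. Whatever sample the teacher chooses, it can be extended by correct examples, with only a polynomial increase in the weights required, so that the only consistent hypothesis with the right order is the target itself. Schmitt asked for a learning rule that separates his criteria. In the presence of a teacher, the Perceptron rule is one.

Finally, we allow errors of fewer than $d$ places in the order. For samples that must work from every initial vector, we prove upper and lower bounds of the form $n^{\Theta(n/d)}$. Thus the order can be taught in polynomial time to within any fixed percentage of the inputs, and no more accurately.

Section 2 defines the model and reviews related work. Sections 3, 4 and 5 treat signs, order and approximate order. Section 6 lists what remains open.

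## 2 Preliminaries

We identify a point of $\{0,1\}^n$ with the set $X$ of inputs equal to 1. We write $X+i$ and $X-i$ for adding and removing an input, and $w(X)=\sum_{i\in X}w_i$. The vector $(w,t)$ *represents* the threshold function $f$ given by $f(X)=1$ iff $w(X)\ge t$.

A *sample* of $f$ is a set $S$ of points labelled by $f$. Its *weight complexity* $\omega(S)$ is the least positive integer that bounds the absolute values of the entries of some integer vector $(w,t)$ consistent with $S$. For the sample of all points we write $\omega(f)$. We always have $\omega(f)\le n^{O(n)}$ [Muroga, 1971]. When $n$ is a power of two, there are functions with $\omega(f)\ge 2^{\Omega(n\log n)}$ [Håstad, 1994].

A function is *non-degenerate* if it depends on all inputs. Its weights then have the same nonzero signs in every representation. We write $i\succ_f j$ if some set $X$, containing neither $i$ nor $j$, has $f(X+i)=1$ and $f(X+j)=0$. Such an $X$ is a *witness*, and it forces $w_i>w_j$ in every representation. We say that $g$ *keeps the order* of $f$ if $i\succ_f j$ implies $i\succ_g j$. Order identification in [Schmitt, 1996] also requires symmetric inputs to stay symmetric, so our lower bounds apply to it.

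A *Perceptron-like rule* with increment $c>0$ maintains $W=(w,-t)$. A *correction* adds $c(x,1)$ for a misclassified positive example $x$, or subtracts it for a misclassified negative one. *Training on $S$* means making corrections on examples from $S$, in any order, until none is misclassified. We use the convergence theorem of [Novikoff, 1962] in the following form.

**Proposition 1** *(i) If $S$ is consistent with an integer vector of Euclidean length at most $\rho$, where $\rho\ge1$, then training on $S$ from $W_0$ takes at most $9(n+1)\rho^2+12\rho|W_0|/c$ corrections. From zero it takes at most $9(n+1)^2\omega(S)^2$.*

*(ii) If at most $T$ corrections, where $T\ge1$, lead from zero to a vector consistent with $S$, then $\omega(S)\le T$.*

**Proof.** By scaling let $c=1$. Then (ii) is immediate. For (i), take the integer vector $(w,t)$ and put $U=(2w,1-2t)$, so that $|U|\le3\rho$. A correction raises $U\cdot W$ by at least 1 and $|W|^2$ by at most $n+1$. After $T$ corrections,
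$$T\le |U|\left(2|W_0|+\sqrt{T(n+1)}\right)\le 2|U||W_0|+\frac T2+\frac{(n+1)|U|^2}2 .$$
This gives the first bound, and $\rho=\sqrt{n+1}\,\omega(S)$ gives the second. □

A model of teaching should not let the teacher encode the answer in the choice of examples. The usual safeguard, due to [Goldman and Mathias, 1996], is that additional correct examples must do no harm. We adapt it to on-line rules.

**Definition 1** *The signs (the order) can be* taught in polynomial time *if there is a polynomial $q$ such that every non-degenerate threshold function $f$ has a sample $S$ with the following property. Let the rule start from zero and make any number $k$ of corrections on arbitrary examples of $f$. Then every subsequent training on $S$ ends within $q(n+k)$ corrections, with a vector that has the signs of $f$ (whose function keeps the order of $f$).*

The closest earlier results are the lower bounds for unfavourable sequences in [Schmitt, 1996] and its journal version [Schmitt, 1998]. The PAC criterion was studied further by [Servedio, 2002]. Work on teaching threshold functions has mainly counted the examples that specify the whole target, either for all consistent learners [Goldman and Kearns, 1995; Anthony *et al.*, 1995; Anthony, 2026] or for particular learners with real-valued inputs [Liu and Zhu, 2016]. Here we teach only part of the target, and the decisive quantity is the weight complexity of the sample.

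## 3 Teaching the signs

**Theorem 1** *Every non-degenerate threshold function $f$ on $n$ inputs has a sample $S$ of $n+1$ examples such that*

*(i) every vector consistent with $S$ has the signs of $f$, and*

*(ii) $S$ is consistent with weights $\pm1$ and an integer threshold of absolute value at most $n$.*

*No smaller sample satisfies (i). Training on $S$ from any $W_0$ takes at most $9(n+1)^3+12(n+1)|W_0|/c$ corrections. Hence the signs can be taught in polynomial time.*

**Proof.** Complementing an input negates its weight and shifts the threshold. So assume first that all weights of $f$ are positive. Let $p$ be an input of least weight, and choose $X$ with $f(X)=0$ and $f(X+p)=1$. Let $S$ consist of
$$X,\qquad X+p,\qquad X+i\ \ (i\notin X+p),\qquad X+p-i\ \ (i\in X).$$
Since $w_i\ge w_p$, the points $X+i$ are positive and the points $X+p-i$ are negative. For every input, $S$ therefore contains a negative and a positive example that differ by adding just that input. This proves (i).

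The positive examples have $|X|+1$ elements and the negative ones have $|X|$. Unit weights with threshold $|X|+1$ separate them. Undoing the complementations gives (ii), and Proposition 1 applies with $\rho=n+1$. In Definition 1 we have $|W_0|/c\le\sqrt{k(n+1)}$, so the bound is polynomial.

For a sample of at most $n$ points there is a pair $(w',t')$ with $w'\ne0$ and $w'(X)=t'$ at all of them. Adding a suitable multiple of it to a representation of $f$ reverses a sign and preserves consistency. □

## 4 Teaching the order

**Theorem 2** *For every $L\ge1$ there is a non-degenerate threshold function $f$ on $n=27L+9$ inputs with $\omega(f)\ge2^{L-2}$ and the following property. Every sample $S$ of $f$ can be extended by $O(n^4)$ examples of $f$ to a sample $S'$ such that*

*(i) $\omega(S')=O(n^5\omega(S))$, and*

*(ii) $f$ is the only threshold function that is consistent with $S'$ and keeps the order of $f$.*

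**Proof.** We confine all the difficulty of $f$ to a few pairs of points. Either point of a pair will be cheap to learn, and a hypothesis that learns just one will lose the order.

*A system with large solutions.* Consider a matrix $u$ with three columns and $m=3L+2$ rows, named $O$, $R_0$, and $P_k,Q_k,R_k$ for $1\le k\le L$. For a row $i$ let
$$\alpha(i)=u_{i1}-u_{i2},\qquad \beta(i)=u_{i2}-u_{i3},\qquad \sigma(i)=u_{i1}-u_{i3}=\alpha(i)+\beta(i).$$
We require $\sigma(R_0)>\sigma(O)$ and, for each $k$,
$$\begin{aligned}
\sigma(P_k)&>\sigma(R_{k-1}), &\qquad \beta(O)&>\beta(P_k), &\qquad \alpha(R_k)&>\alpha(P_k),\\
\sigma(Q_k)&>\sigma(R_{k-1}), & \alpha(O)&>\alpha(Q_k), & \beta(R_k)&>\beta(Q_k).
\end{aligned}$$
These $6L+1$ inequalities can be solved in integers row by row, because each new row is constrained in at most two of $\alpha,\beta,\sigma$.

Let a bar denote the value after subtracting that of row $O$. In any solution,
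$$\bar\alpha(R_k)>\bar\alpha(P_k)=\bar\sigma(P_k)-\bar\beta(P_k)>\bar\sigma(R_{k-1}).$$
Using $Q_k$ we obtain $\bar\beta(R_k)>\bar\sigma(R_{k-1})$ in the same way. Hence $\bar\sigma(R_k)>2\bar\sigma(R_{k-1})$. An integer solution thus has $\bar\sigma(R_L)\ge2^L$, and so has an entry of absolute value at least $2^{L-2}$.

The $j$-th inequality can be written as $u(A_j)>u(B_j)$, where $A_j$ and $B_j$ are the two diagonals of a $2\times2$ submatrix.

*The target.* The inputs are the $3m$ *cells* of the matrix and, for each inequality $j$, three *selectors* $\mathrm{top}_j,\mathrm{mid}_j,\mathrm{bot}_j$. This makes $27L+9$ inputs. Number the rows $0,\dots,m-1$, and put $K=76m^3$ and $t_0=6mK$. Cell $(i,s)$ gets the *coarse weight*
$$v(i,s)=K+3^{s-1}+19i+38mi^2,$$
which lies strictly between $K$ and $3K/2$. Each selector of inequality $j$ gets the coarse weight $t_0-v(A_j)$.

Call $X$ a *tie* if $v(X)=t_0$. We claim that the ties are exactly the sets consisting of one selector of some inequality $j$ together with $A_j$ or $B_j$.

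All cells together weigh less than $t_0$, and any two selectors weigh more. So a tie has exactly one selector, say of inequality $j$, and its cells weigh $v(A_j)\in(2K,3K)$. It therefore has exactly two cells $(i,s)$ and $(i',s')$. Their weight is
$$2K+(3^{s-1}+3^{s'-1})+19(i+i')+38m(i^2+i'^2).$$
The first bracket is less than 19 and the second is less than $2m$, so the weight determines all three brackets. These determine the unordered pairs $\{s,s'\}$ and $\{i,i'\}$, which leaves just $A_j$ and $B_j$. This proves the claim.

Let $f(X)=1$ if $v(X)>t_0$ and $f(X)=0$ if $v(X)<t_0$. On the ties, define $f$ by this table.

| | $\mathrm{top}_j$ | $\mathrm{mid}_j$ | $\mathrm{bot}_j$ |
|---|---|---|---|
| $A_j$ | 1 | 1 | 0 |
| $B_j$ | 1 | 0 | 0 |

The table gives $\mathrm{top}_j\succ_f\mathrm{mid}_j\succ_f\mathrm{bot}_j$. We call $A_j+\mathrm{mid}_j$ and $B_j+\mathrm{mid}_j$ the *critical pair* of $j$.

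*Realizing the target outside the critical pairs.* Let $b\ge1$ be an integer, let $u$ be any integer matrix with entries in $[-b,b]$, and let $\mu_j$ be integers in $[-3b,3b]$. Assign the *fine weights* $u$ to the cells and $3b,\mu_j,-3b$ to $\mathrm{top}_j,\mathrm{mid}_j,\mathrm{bot}_j$. With $\lambda=3bn+1$, let $h_{u,\mu}$ be the function whose weights are $\lambda v$ plus the fine weights, and whose threshold is $\lambda t_0$.

The fine weights affect only the ties. Consequently:

- $h_{u,\mu}$ agrees with $f$ outside the critical pairs;
- for $Y\in\{A_j,B_j\}$, it accepts $Y+\mathrm{mid}_j$ iff $u(Y)+\mu_j\ge0$;
- $\omega(h_{u,\mu})=O(n^5b)$.

If $u$ solves the system and $\mu_j=-u(A_j)$, then $h_{u,\mu}=f$. So $f$ is a threshold function. Conversely, the critical pairs force the cell weights of every representation of $f$ to solve the system. Hence $\omega(f)\ge2^{L-2}$.

*Extending the sample.* Given $S$, take a consistent integer vector with entries bounded by $b=\omega(S)$, and let $u$ be its cell weights.

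If $A_j+\mathrm{mid}_j\in S$, put $\mu_j=-u(A_j)$. Then $h_{u,\mu}$ is correct on this point. If $B_j+\mathrm{mid}_j$ is in $S$ too, then $u(A_j)>u(B_j)$, and $h_{u,\mu}$ is correct on both.

If $A_j+\mathrm{mid}_j\notin S$, put $\mu_j=-3b$. Then $h_{u,\mu}$ is correct on $B_j+\mathrm{mid}_j$.

Thus $h_{u,\mu}$ is consistent with $S$ and is correct on at least one point of every critical pair. Form $S'$ by adding to $S$ the set of all cells and every set of at most four inputs on which $h_{u,\mu}$ agrees with $f$. Since $h_{u,\mu}$ is consistent with $S'$, we have (i).

*Uniqueness.* Let $g$ be a threshold function consistent with $S'$. Every input $e$ is missing from some tie $X$ with a bottom selector. Both $X$ and $X+e$ belong to $S'$, with labels 0 and 1. Hence all weights of $g$ are positive. This also shows that $f$ is non-degenerate.

A set of five or more inputs either consists of cells only, or contains two selectors, or contains a selector and three cells. In the first case it lies below a negative example of $S'$. In the other cases it lies above a positive one. By monotonicity $g$ agrees with $f$ on all these sets. Therefore $g$ can differ from $f$ only on critical points, and on at most one in each pair.

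Suppose it differs in pair $j$. Then $g$ has the same value on both points of that pair. Let this value be 0, and let $X$ contain neither $\mathrm{mid}_j$ nor $\mathrm{bot}_j$. The sets $X+\mathrm{mid}_j$ and $X+\mathrm{bot}_j$ have equal coarse weight. If they are not ties, $g$ treats them alike. If they are ties, $g$ rejects both. So $\mathrm{mid}_j\succ_g\mathrm{bot}_j$ fails. If the value is 1, then $\mathrm{top}_j\succ_g\mathrm{mid}_j$ fails in the same way. This proves (ii). □

**Corollary 1** *The order cannot be taught in polynomial time. More precisely, let $n$ be large and let $f$ be as in Theorem 2. Suppose that some training on a sample $S$ from zero ends within $T$ corrections, where $1\le T\le2^{n/60}$. Then every training on $S'$ from zero ends within $O(n^{12}T^2)$ corrections, with a function that does not keep the order of $f$.*

**Proof.** By Proposition 1, $\omega(S)\le T$, and training on $S'$ takes $O(n^{12}T^2)$ corrections. For large $n$ this is less than $2^{L-2}$, so the resulting function is not $f$. By Theorem 2 it does not keep the order. Now use this run as the $k$ initial corrections in Definition 1. Its result is consistent with $S$, so training on $S$ changes nothing. □

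Theorem 2 does not mention the rule. It equally defeats every consistent learner whose output has weight complexity polynomial in $n$ and in that of its sample. The maximum-margin separator is such a learner, as one sees by scaling and rounding its weights.

The coding of a row by $(i,i^2)$ is the familiar construction of Sidon sets [Erdős and Turán, 1941]. That sparse examples can force exponential weights is also known [Long and Servedio, 2014]. The additional property needed here is that small coarse weights isolate the relevant examples in pairs.

## 5 Teaching the order approximately

A function is *strictly ordered* if its inputs can be numbered so that $i\succ_f j$ for all $i<j$. We now consider samples that are to work from every initial vector, such as one left over from an earlier target. A consistent vector is never corrected, so this leads to the following notion.

**Definition 2** *A sample $S$ of a strictly ordered function* determines the order within $d$ *if every threshold function $g$ consistent with $S$ satisfies $i\succ_g j$ whenever $j-i\ge d$. Let $\omega_d(f)$ be the least weight complexity of such a sample. Let $\omega_d(n)$ be the maximum of $\omega_d(f)$ over all strictly ordered threshold functions with at most $n$ inputs.*

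**Lemma 1** *Every strictly ordered threshold function on $n$ inputs has a sample of at most $n^2$ examples and weight complexity at most $n(2n^2)^{2n/d}$ that determines the order within $d$.*

**Proof.** For each positive multiple $i<n$ of $d$, choose a witness $X_i$ for $i\succ_f i+1$. Put $P_i=X_i+i$ and $N_i=X_i+(i+1)$. Let $S_0$ consist of these $2r$ examples, where $r\le n/d$. Call $w$ *sorted* if $w_1\ge\dots\ge w_n$.

Let $q-p\ge d$, and choose a multiple $i$ of $d$ with $p\le i<q$. Define $Z$ by the first case that applies:
$$Z=\begin{cases}
N_i-q & \text{if } p\notin N_i,\ q\in N_i,\\
P_i-p & \text{if } p\in P_i,\ q\notin P_i,\\
X_i & \text{if } p,q\notin X_i,\\
X_i-p-q+i+(i+1) & \text{if } p,q\in X_i.
\end{cases}$$
If $p=i$, or $q=i+1$, or exactly one of $p,q$ lies in $X_i$, then one of the first two cases applies. In all cases $Z$ avoids $p$ and $q$. For every sorted $w$, the inequalities $w_p\ge w_i\ge w_{i+1}\ge w_q$ give
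$$w(Z+p)\ge w(P_i),\qquad w(Z+q)\le w(N_i).$$
So every sorted vector consistent with $S_0$ accepts $Z+p$ and rejects $Z+q$. This includes the representations of $f$. Let $S$ contain these two examples for each pair $p,q$ with $q-p\ge d$. Then $S$ determines the order within $d$, and it remains to find a small sorted vector consistent with $S_0$.

Take the differences $w_j-w_{j+1}$ as nonnegative unknowns, and write each of $w_n$ and $t$ as a difference of two further nonnegative unknowns. The $2r$ inequalities
$$w(P_i)-t\ge1,\qquad t-w(N_i)\ge1$$
are feasible and have integer coefficients of absolute value at most $n$. Add slack variables, take a basic feasible solution, and multiply it by the absolute value of the basis determinant. By Cramer's rule the result is integral, with entries at most $(2r)!\,n^{2r}\le(2n^2)^{2r}$. Recovering the weights costs a factor of at most $n$. □

For the lower bound we show that comparisons between arbitrary subset sums can be turned into comparisons between single inputs.

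**Lemma 2** *Let $u_1<\dots<u_m$ be positive integers with distinct subset sums, and let $\mathcal Y$ be a family of $r$ subsets of $\{1,\dots,m\}$. There are a strictly ordered threshold function $f$ with at most $2m+8d+4dr$ inputs and an integer vector $u'$ with $|u'_i|\le\omega_d(f)$ such that*

*(a) $u'(Y)<u'(Y')$ whenever $Y,Y'\in\mathcal Y$ and $u(Y)<u(Y')$, and*

*(b) $u'_i<u'_j$ whenever $j-i\ge d$.*

**Proof.** Let $H=4d$ and $M=3H^2$. We use $m+H$ inputs called *loads*. The large loads have sizes $Mu_i$. The small loads have sizes $H+e$ for $1\le e\le H$. The small sizes add up to less than $M$, and any two of them add up to more than $2H$. Hence, for $1\le e\le H$, the only set of loads with total size
$$\ell(Y,e)=Mu(Y)+H+e$$
consists of the large loads in $Y$ and the small load $e$.

The *levels* are the sizes of single loads and the numbers $\ell(Y,e)$ with $Y\in\mathcal Y$. For each level we add one input, its *selector*. Let $f$ accept a set if it has at least two selectors, or if it has exactly one selector and that selector's level is at least the total size of the loads in the set. To represent $f$, take $K$ larger than the sum of all sizes, give the selector of level $\ell$ the weight $K+\ell$, give each load the negative of its size, and use the threshold $K$.

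The function is strictly ordered. The selectors come first, by decreasing level, and then the loads, by increasing size. A witness for two selectors is a set of loads whose size is the higher level. A witness for two loads is the selector whose level is the smaller size. A witness for a selector and a load is the empty set.

Let $S$ determine the order within $d$, with $\omega(S)=\omega_d(f)$. Consider selectors of levels $\ell>\ell'$ that are at least $d$ places apart. We claim that $S$ has a positive example with sole selector $\ell$ and a negative example with sole selector $\ell'$, whose load sizes $z$ and $z'$ satisfy
$$\ell'<z'\le z\le\ell. \tag{1}$$

Let $z$ be the maximum of $\ell'$ and the load sizes of the positive examples in $S$ with sole selector $\ell$. Change the levels of both selectors to $z$. They now have equal weights, so the new function must contradict $S$. The only examples it can misclassify are negative ones with sole selector $\ell'$ and load size $z'\in(\ell',z]$. So such an example exists. In particular $z>\ell'$, so $z$ is attained by a positive example. This proves the claim.

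Take an integer vector consistent with $S$ whose entries are bounded by $\omega(S)$. Let $t$ be its threshold. Write $-u'_i$ for its weights on the large loads, $-\varphi_e$ for those on the small loads, and $a(Y,e)$ for its weight on the selector of $\ell(Y,e)$. Inputs at least $d$ places apart have strictly ordered weights, which gives (b).

For (a), let $u(Y)<u(Y')$. Applying (1) to $\ell(Y,3d)$ and $\ell(Y,2d)$ gives an $e\ge2d+1$ with
$$a(Y,3d)-u'(Y)-\varphi_e\ge t.$$
Applying it to $\ell(Y',d+1)$ and $\ell(Y',1)$ gives an $e'\le d+1$ with
$$a(Y',1)-u'(Y')-\varphi_{e'}<t.$$
We have $\varphi_e>\varphi_{e'}$ because $e-e'\ge d$. We have $a(Y',1)>a(Y,3d)$ because at least $d$ selectors lie between these two. Therefore
$$u'(Y')>a(Y',1)-\varphi_{e'}-t>a(Y,3d)-\varphi_e-t\ge u'(Y).\qquad\square$$

**Theorem 3** *There is a constant $C$ such that $\omega_d(n)=n^{\Theta(n/d)}$, uniformly for $1\le d\le n/C$. Training from zero on the best sample that determines the order within $d$ takes $n^{\Theta(n/d)}$ corrections in the worst case.*

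**Proof.** The second statement follows from the first by Proposition 1. Lemma 1 gives the upper bound. For the lower bound we apply Lemma 2 twice.

First let $s=\lfloor n/(30d)\rfloor$, $m=2ds+1$ and $u_i=2^i$. Put $p_k=2dk+1$ for $0\le k\le s$, and $U_k=\{p_k+d,\dots,p_k+2d-1\}$ for $0\le k<s$. Let $\mathcal Y$ consist of $\emptyset$, the singletons $\{p_k\}$ and the sets $U_k$. The function in Lemma 2 has at most $30ds\le n$ inputs. By (a) and (b),
$$u'_{p_0}\ge1,\qquad u'_{p_{k+1}}>u'(U_k)>d\,u'_{p_k}.$$
Hence
$$\omega_d(n)\ge d^{\,s}. \tag{2}$$

Next let $m$ be the largest power of two not exceeding $n/(30d)$. Take Håstad's function $F$ on $m$ inputs, with $\omega(F)\ge2^{\Omega(m\log m)}$. Complementing inputs changes the weight complexity by a factor of at most $m+1$, so we may assume that its weights $w_i$ are nonnegative integers. The weights $2^{m+1}w_i+2^i$, with the threshold multiplied by $2^{m+1}$, also represent $F$ and have distinct subset sums. Sorted increasingly, they form our vector $u$.

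Let $B=\omega(F)/(2m^2)$. No real vector $z\in[-B,B]^m$ satisfies
$$z(Y')-z(Y)\ge1\quad\text{whenever } F(Y')=1 \text{ and } F(Y)=0. \tag{3}$$
Otherwise we could round $mz$ to the nearest integers and take the least weight of a positive point as the threshold. This would represent $F$ with entries at most $m^2B+m/2$, which is less than $\omega(F)$ when $C$ is large.

By Helly's theorem, some $m+1$ of the inequalities (3) already have no common solution in $[-B,B]^m$. Let $\mathcal Y$ consist of the sets occurring in them. The function in Lemma 2 has at most $30dm\le n$ inputs. By (a), the integer vector $u'$ satisfies these $m+1$ inequalities. Hence
$$\omega_d(n)>B\ge(n/d)^{\Omega(n/d)}. \tag{4}$$

One of $d$ and $n/d$ is at least $\sqrt n$, so (2) or (4) gives $\omega_d(n)\ge n^{\Omega(n/d)}$. □

The estimate by Cramer's rule in Lemma 1 is the classical method for bounding weights [Muroga, 1971]. Passing to differences makes the determinant depend on the number of witnesses instead of the number of inputs.

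## 6 Conclusions and open questions

The lower bounds for sign and order identification in [Schmitt, 1996] have similar proofs but different causes. The first disappears when the examples are well chosen, and the second persists. The difficulty is not the number of examples. Witnesses for consecutive inputs determine a strict order with $2(n-1)$ examples, from which linear programming recovers it in polynomial time. But every sample that determines the order may require weights $n^{\Omega(n)}$.

Our two lower bounds rest on different assumptions. Corollary 1 needs only the zero initial vector and correct examples, and its exponent is linear in $n$. Theorem 3 has the optimal exponent, of order $n\log n$ for $d=1$, but requires the sample to work from every initial vector. We do not know whether the larger exponent holds under Definition 1.

Neither bound applies to a teacher who controls every example from the start, or who inspects the weights before choosing each one. Whether such a teacher can always produce the order in polynomial time is open. Our separation also concerns learning with a teacher only, and does not decide Schmitt's question for unfavourable sequences of examples.
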